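# A Short Analysis of the Full-Newton Step $O(n)$ Infeasible Interior-Point Algorithm for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound for Roos's full-Newton step infeasible interior-point algorithm. As in the original analysis, the problem has $n\ge2$ variables and the starting point is chosen to dominate some primal-dual optimal solution. With barrier update parameter $1/(6n)$ and threshold $1/8$, we show that the algorithm never takes a centering step. The leading constant in its iteration bound thereby drops from $24n$ to $6n$. The same lemmas yield the refined bound in terms of the condition number $\bar\kappa(\zeta)$, with half the original leading constant.

**Keywords:** Linear optimization, infeasible interior-point method, full Newton step, polynomial complexity.

**AMS Subject Classification:** 90C05, 90C51

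## 1 Introduction

An infeasible interior-point method (IIPM) solves a linear optimization problem from a positive starting point that may violate the equality constraints. Polynomial bounds for such methods go back to Zhang [12] and Mizuno [6]; see also Wright [11]. Roos [7] showed that full Newton steps suffice, provided that the residuals decrease at the same rate as the barrier parameter. His theorem is the subject of this paper.

We deal with the pair

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $n\ge2$. As in [7], we assume throughout that there is an optimal solution $(x^*,y^*,s^*)$, and that $\zeta>0$ satisfies

$$\|x^*+s^*\|_\infty\le\zeta. \tag{1}$$

The algorithm starts at $(\zeta e,0,\zeta e)$, where $e$ is the all-one vector. The initial residuals are $r_b=b-\zeta Ae$ and $r_c=c-\zeta e$. The goal is an *$\varepsilon$-solution*: a triple with $x,s>0$ for which $x^Ts$ and both residual norms are below $\varepsilon$. We put

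$$M=\max\{n\zeta^2,\|r_b\|,\|r_c\|\},\qquad L=\log\frac M\varepsilon\qquad(0<\varepsilon\le M).$$

The main result of [7] is that, up to rounding, an $\varepsilon$-solution is found within

$$12\,\bar\kappa(\zeta)\sqrt{2n}\,L\ \le\ 24\,nL \tag{2}$$

Newton steps. Here $\bar\kappa(\zeta)\le\sqrt{2n}$ is a condition number, whose definition we recall in Section 4. Gu and Roos [2] showed that it can be of order $\sqrt n$.

Mansouri and Roos [5] and Gu et al. [1] simplified the analysis by changing the search direction. The simplest proof known to us, and the work closest to ours, is that of Roos [8], who removed the centering steps and obtained the bound $8nL$. Like [7], it controls the step through an auxiliary point in which two affine spaces meet, and then estimates the norm of that point. It also needs a new technical lemma on the proximity after a step.

We analyze the algorithm of [7], with its original directions and parameters, and use neither device. The outcome of a step is governed by one vector $q$, half the difference of the scaled primal and dual directions. After a suitable shift these directions are orthogonal, so their difference is exactly as long as their sum. The sum is read off from the Newton equation, and the triangle inequality then bounds $\|q\|$. This gives $\lceil6nL\rceil+2$ steps, without projections, quadratic convergence or the central path. A second shift gives $2\lceil3\bar\kappa(\zeta)\sqrt{2n}\,L\rceil+4$ steps. For $L\ge1$ these bounds are smaller than their counterparts in (2), and the first is also smaller than $8nL$.

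Several ingredients are known. Restoring orthogonality by a shift toward an optimal solution is classical, as is bounding the iterates by comparison with the point (4) below [6, 11, 12]. Lee and Yun [4] use the classical shift in a full-Newton step method. The sum and difference of the scaled directions are standard tools for feasible methods [9], and Kheirfam [3] uses them in an estimate similar to Lemma 3.1. A sign argument like the one in that lemma occurs in [10]. Our contribution is the direct bound on $q$ in Lemma 3.2, which serves for every step of the algorithm, together with the midpoint shift in Lemma 3.3, which makes centering unnecessary.

Section 2 describes the algorithm, and Section 3 contains the whole proof of the $O(nL)$ bound. The refinement involving $\bar\kappa(\zeta)$ is derived in Section 4. Section 5 closes with some remarks.

We write $\|\cdot\|$ for the Euclidean norm and $\min(v)$ for the smallest entry of $v$. Products, quotients, powers, absolute values and inequalities of vectors are taken entrywise.

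## 2 Infeasible full-Newton step IPM

### 2.1 Perturbed problems

For $0<\nu\le1$ we call $(x,y,s)$ *$\nu$-feasible* if

$$Ax=b-\nu r_b,\qquad A^Ty+s=c-\nu r_c,\qquad x>0,\quad s>0. \tag{3}$$

The barrier parameter is always $\mu=\nu\zeta^2$. One $\nu$-feasible triple is

$$(\bar x,\bar y,\bar s)=(1-\nu)(x^*,y^*,s^*)+\nu(\zeta e,0,\zeta e). \tag{4}$$

From (1) and $x^*s^*=0$ we get

$$0\le x^*\le\bar x,\qquad 0\le s^*\le\bar s,\qquad \bar x\bar s=\nu(1-\nu)\zeta(x^*+s^*)+\nu^2\zeta^2e\le\mu e. \tag{5}$$

If $(x,y,s)$ and $(x',y',s')$ are both $\nu$-feasible, then $x-x'$ lies in the null space of $A$ and $s-s'$ in its row space. These vectors are therefore orthogonal, that is,

$$s^Tx'+x^Ts'=x^Ts+(x')^Ts'. \tag{6}$$

### 2.2 Definition of the Newton step

Let $(x,y,s)$ be $\nu$-feasible and $0\le\theta<1$. Since $A$ has full row rank and $x,s>0$, the system

$$A\Delta x=\theta\nu r_b,\qquad A^T\Delta y+\Delta s=\theta\nu r_c,\qquad s\Delta x+x\Delta s=\mu e-xs \tag{7}$$

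has exactly one solution. A *$\theta$-step* passes to

$$(x^+,y^+,s^+)=(x+\Delta x,\ y+\Delta y,\ s+\Delta s),\qquad \nu^+=(1-\theta)\nu,\qquad \mu^+=(1-\theta)\mu.$$

The new triple satisfies the two equations in (3) with $\nu^+$ in place of $\nu$. In the terminology of [7], this is a feasibility step with $\mu$-update if $\theta>0$, and a centering step if $\theta=0$.

Proximity is measured by

$$\delta=\delta(x,s;\mu)=\tfrac12\|v^{-1}-v\|,\qquad v=\sqrt{xs/\mu}.$$

Since $\frac87-\frac78>\frac14$, we have

$$\delta<\tfrac18\quad\Longrightarrow\quad \tfrac78e<v<\tfrac87e. \tag{8}$$

### 2.3 Algorithm

Figure 1 shows the algorithm of [7], with the threshold $1/8$ chosen there. An *iteration* is one pass through the outer loop.

```
Input: accuracy ε > 0;  ζ satisfying (1);  update parameter θ, 0 < θ < 1.
begin
    x := ζe;  y := 0;  s := ζe;  ν := 1;  μ := ζ²;
    while max(xᵀs, ‖b − Ax‖, ‖c − Aᵀy − s‖) ≥ ε do
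        take a θ-step;                    (feasibility step and μ-update)
        while δ(x, s; μ) ≥ 1/8 do
            take a 0-step;                (centering step)
        endwhile
    endwhile
end
```

Figure 1: The algorithm

## 3 Analysis of the algorithm

Consider a $\theta$-step from a $\nu$-feasible triple $(x,y,s)$. Write $\delta^+=\delta(x^+,s^+;\mu^+)$ and

$$p=\frac{s\Delta x+x\Delta s}{2\mu v},\qquad q=\frac{s\Delta x-x\Delta s}{2\mu v}.$$

The last equation in (7) gives $2p=v^{-1}-v$, so $\|p\|=\delta$. Since $xs=\mu v^2$, we also have $\Delta x\Delta s=\mu(p^2-q^2)$.

### 3.1 Effect of a Newton step

**Lemma 3.1** *If $\|q\|\le\gamma<1$, then $(x^+,y^+,s^+)$ is $\nu^+$-feasible, $(x^+)^Ts^+\le(n+\delta^2)\mu$, and*

$$4(\delta^+)^2\le\frac{(\theta\sqrt n+\delta^2)^2+\gamma^4}{(1-\theta)(1-\gamma^2)}.$$

**Proof:** By (7),

$$x^+s^+=\mu(e+p^2-q^2)\ge(1-\gamma^2)\mu e>0,\qquad sx^++xs^+=xs+\mu e>0.$$

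The first relation shows that $x_i^+$ and $s_i^+$ have the same sign, and the second that this sign is positive. Summing the entries of $x^+s^+$ gives the bound on $(x^+)^Ts^+$. Moreover,

$$4(\delta^+)^2=\left\|\frac{x^+s^+-\mu^+e}{\sqrt{\mu^+x^+s^+}}\right\|^2\le\frac{\|\theta e+p^2-q^2\|^2}{(1-\theta)(1-\gamma^2)}.$$

As $\theta e+p^2$ and $q^2$ are nonnegative, the numerator is at most $\|\theta e+p^2\|^2+\|q^2\|^2\le(\theta\sqrt n+\delta^2)^2+\gamma^4$. $\square$

### 3.2 Upper bound for $\|q\|$

**Lemma 3.2** *Let $(x',y',s')$ be any $\nu$-feasible triple, and put $f=x'-x^*$ and $g=s'-s^*$. Then*

$$\|q\|\le\delta+\frac\theta2\left(\left\|\frac{sf+xg}{\mu v}\right\|+\left\|\frac{sf-xg}{\mu v}\right\|\right).$$

**Proof:** By (3) and (7), $A(\Delta x+\theta f)=0$ and $\Delta s+\theta g=-A^T(\Delta y+\theta(y'-y^*))$. Hence $\Delta x+\theta f$ and $\Delta s+\theta g$ are orthogonal. Because $xs=\mu v^2$, so are $s(\Delta x+\theta f)/(\mu v)$ and $x(\Delta s+\theta g)/(\mu v)$. The difference and the sum of these two vectors thus have equal norms:

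$$\left\|2q+\theta\,\frac{sf-xg}{\mu v}\right\|=\left\|2p+\theta\,\frac{sf+xg}{\mu v}\right\|.$$

Now apply the triangle inequality. $\square$

We choose $(x',y',s')$ halfway between the current iterate and the point (4).

**Lemma 3.3** *One has*

$$\|q\|\le\delta+\frac\theta2\left(\|v\|+\frac{n+\|v\|^2}{\min(v)}\right).$$

**Proof:** For this choice, $2f=x+(\bar x-2x^*)$ and $2g=s+(\bar s-2s^*)$. By (5), $|\bar x-2x^*|\le\bar x$ and $|\bar s-2s^*|\le\bar s$. With $h=s\bar x+x\bar s$ it follows that

$$|sf+xg|\le xs+\tfrac12h,\qquad |sf-xg|\le\tfrac12h.$$

So the two norms in Lemma 3.2 add up to at most $\|v\|+\|h/(\mu v)\|$. Finally, $h\ge0$, and (6) and (5) give

$$\|h\|\le e^Th=x^Ts+\bar x^T\bar s\le\mu(\|v\|^2+n).\qquad\square$$

### 3.3 Complexity analysis

**Theorem 3.4** *Assume (1) and $n\ge2$, and let $\theta=1/(6n)$. Then the algorithm takes no centering steps, and it finds an $\varepsilon$-solution within $\lceil6nL\rceil+2$ full Newton steps.*

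**Proof:** The starting point is $1$-feasible and has $\delta=0$. Suppose that an iteration begins at a $\nu$-feasible triple with $\delta<\frac18$. Lemma 3.3 and (8) yield

$$\|q\|\le\frac18+\frac2{21}\left(\frac1{\sqrt n}+\frac{113}{49}\right)<0.412<\sqrt{0.17}.$$

Also $\theta\le\frac1{12}$ and $\theta\sqrt n+\delta^2<0.134$. By Lemma 3.1 the new triple is $\nu^+$-feasible, and

$$4(\delta^+)^2\le\frac{0.134^2+0.17^2}{\frac{11}{12}\cdot0.83}<\frac{0.047}{0.76}<\frac1{16}.$$

Thus $\delta^+<\frac18$. The inner loop is skipped, and the induction continues.

To count the iterations we use only that $\theta\ge1/(8n)$ and that $\delta^2\le\frac18$ before each step. After $k\ge1$ iterations the residual norms are at most $(1-\theta)^kM$, and Lemma 3.1 gives

$$x^Ts\le\left(n+\tfrac18\right)(1-\theta)^{k-1}\zeta^2\le(1+\theta)(1-\theta)^{k-1}M.$$

All three quantities are therefore smaller than $(1-\theta)^{k-2}M$. For $k=\lceil L/\theta\rceil+2$ this is at most $M\exp(-L)=\varepsilon$. $\square$

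## 4 The bound in terms of $\bar\kappa(\zeta)$

### 4.1 Central path of the perturbed problems

It is classical that a strictly feasible primal-dual pair, with $A$ of full row rank, has a unique $\mu$-center for each $\mu>0$ [9]. In view of (4), there is thus a unique $\nu$-feasible triple $(\hat x,\hat y,\hat s)$ with $\hat x\hat s=\mu e$. The condition number of [7] is

$$\bar\kappa=\bar\kappa(\zeta)=\sup_{0<\nu\le1}\frac{\sqrt{\|\hat x\|^2+\|\hat s\|^2}}{\zeta\sqrt{2n}}.$$

For $\nu=1$ we have $\hat x=\hat s=\zeta e$. For every $\nu$, (4)–(6) give $\nu\zeta\,e^T(\hat x+\hat s)\le\hat s^T\bar x+\hat x^T\bar s\le2n\mu$, so that $e^T(\hat x+\hat s)\le2n\zeta$. Consequently

$$1\le\bar\kappa\le\sqrt{2n}. \tag{9}$$

The next lemma replaces the appendix of [7]. It rests on the same orthogonality relation, but needs no barrier function.

**Lemma 4.1** *If $(x,y,s)$ is $\nu$-feasible and $\delta<\frac18$, then $x/v\le\frac32\hat x$ and $s/v\le\frac32\hat s$.*

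**Proof:** Put $t=x/(v\hat x)$, so that $t^{-1}=s/(v\hat s)$. Dividing (6), with $(x',s')=(\hat x,\hat s)$, by $\mu$ gives $v^T(t+t^{-1})=\|v\|^2+n$. Hence

$$\sum_{i=1}^nv_i\left(t_i+t_i^{-1}-2\right)=\|v-e\|^2\le\|v-v^{-1}\|^2<\tfrac1{16}.$$

All terms are nonnegative and $v_i>\frac78$, so $t_i+t_i^{-1}-2<\frac1{14}$. This forces $\frac23<t_i<\frac32$. $\square$

### 4.2 Complexity analysis

**Theorem 4.2** *Assume (1), and let $\theta=1/(3\bar\kappa\sqrt{2n})$, as in [7]. Then each iteration contains at most one centering step, and the algorithm finds an $\varepsilon$-solution within $2\lceil3\bar\kappa\sqrt{2n}\,L\rceil+4$ full Newton steps.*

**Proof:** Again let an iteration begin at a $\nu$-feasible triple with $\delta<\frac18$. Apply Lemma 3.2 to the point (4). Then $f=\nu(\zeta e-x^*)$ and $g=\nu(\zeta e-s^*)$ lie between $0$ and $(\mu/\zeta)e$. Using $\|u+w\|+\|u-w\|\le2\sqrt{\|u\|^2+\|w\|^2}$ and Lemma 4.1, we obtain

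$$\|q\|\le\delta+\frac\theta\zeta\sqrt{\|x/v\|^2+\|s/v\|^2}\le\frac18+\frac32\,\theta\bar\kappa\sqrt{2n}=\frac58.$$

By (9), $\theta\le\theta\sqrt n<\frac14$. So Lemma 3.1 shows that the new triple is $\nu^+$-feasible, with

$$4(\delta^+)^2\le\frac{(17/64)^2+(25/64)^2}{\frac34\cdot\frac{39}{64}}=\frac{914}{1872}<\frac12.$$

If a centering step follows, it therefore starts with $\delta^2<\frac18$. For this step Lemma 3.2, with $\theta=0$, gives $\|q\|\le\delta$. By Lemma 3.1 it keeps the iterate strictly feasible for the current perturbed pair, and

$$4(\delta^+)^2\le\frac{2\delta^4}{1-\delta^2}<\frac1{28}<\frac1{16}.$$

Hence $\delta<\frac18$ is restored after at most two steps in all. Since $\theta\ge1/(6n)$ by (9), the count in the proof of Theorem 3.4 applies, and there are at most $\lceil L/\theta\rceil+2$ iterations. $\square$

## 5 Concluding remarks

Both bounds in (2) follow from one inequality, Lemma 3.2, by varying the comparison point. For $\theta=0$, Lemmas 3.1 and 3.2 also reproduce the estimate $\delta^+\le\delta^2/\sqrt{2(1-\delta^2)}$ for $\delta<1$, which [7] quotes from [9].

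Theorem 3.4 provides a test of assumption (1) as well. Suppose that the algorithm is run with $\theta=1/(6n)$ and an arbitrary $\zeta>0$. If a step ever loses positivity or produces $\delta\ge\frac18$, then no optimal solution satisfies (1).

The order of the worst-case bound is unchanged. Its factor $n$ enters through the estimate $\|h\|\le e^Th$ in Lemma 3.3. By the example in [2], Theorem 4.2 cannot give a better order in general either.
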